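# Cross-validation can reverse the sign of spatial dependence: sharp penalty bounds for the generalized moments LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized moments LASSO estimates the spatial autoregressive parameter $\rho$ of the errors from first-step residuals, and then applies the LASSO to filtered data. We determine how far its first step and its tuning can be relaxed in sparse regressions with $p/n\to\infty$. Suppose that the weights are symmetric, and that the covariates are Gaussian and follow the same spatial autoregression as the errors. With no effective lower bound on the penalty, the $K$-fold cross-validated LASSO is consistent in Euclidean norm. Yet, for every $\rho\ne0$, its residuals give a moments estimate of the wrong sign, and iteration drives this estimate to the opposite end of the parameter space. We find the exact lower bound on the penalty that makes the first estimate consistent. For the iterated estimate, the critical lower bound is $\frac12\sigma\sqrt{2\log(p/n)/n}$. Below it no number of iterations gives consistency, and above it iteration is consistent when $|\rho|$ is small.

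## 1 Introduction

This paper studies the limits of two-stage estimation in spatial regressions with many more covariates than observations. In such problems the error covariance has to be learnt from the residuals of a penalized fit, whose penalty is usually chosen from the same data.

Cai, Bhattacharjee, Calantone and Maiti (2019), henceforth CBCM, proposed the generalized moments LASSO (GMLASSO) for this setting. Their theory takes as given a predictor of the errors that is accurate at rate $n^{-1/2}$ (their Assumption 4). Their implementation cross-validates the penalty subject to a lower bound. They close by suggesting that the selected model be used to update $\rho$ iteratively. This raises three questions. Can the assumed predictor be replaced by the residuals of a consistent LASSO? How small can the lower bound be? Does iteration repair a poor start?

We answer these questions for sparse regressions with Gaussian, spatially autoregressive covariates and $p/n\to\infty$. Write the lower bound on the penalty as $c_0\sigma\sqrt{2\log(p/n)/n}$. When the weights matrix $M$ is symmetric, and covariates and errors share the parameter $\rho\neq0$, the following statements hold asymptotically.

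- If $c_0=0$, the first estimate of $\rho$ has the wrong sign. Every update moves it further from the truth until it reaches the boundary.
- The first estimate is consistent if and only if $c_0^2\ge\limsup n^{-1}\operatorname{tr}(I-\rho M)^{-4}$.
- If $c_0<1/2$, all iterates stay away from $\rho$. If $c_0>1/2$ and $|\rho|$ is small, they converge to it.

Equality of the two spatial parameters is not needed for the reversal. Under weak dependence and with ten folds, it occurs whenever the parameter of the covariates is between about $0.5$ and $10.2$ times that of the errors.

The reason is that the LASSO uses the irrelevant covariates to krige the error field. Random cross-validation rewards this, because held-out units have neighbors in the training sample. The residuals then have the spatial dependence removed twice. These results do not contradict the theorems of CBCM, but they bound the possible extensions.

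Section 2 reviews related work, and Section 3 defines the procedure. Section 4 treats the LASSO path and the sign reversal, and Section 5 the penalty thresholds. Section 6 evaluates the limits for circular weights, and Section 7 concludes. All proofs are in the Appendix.

## 2 Literature

The moments estimator is due to Kelejian and Prucha (1999), and CBCM combined it with the LASSO. For serial dependence, Nobari and Gibberd (2024) bound the error of an autoregressive coefficient estimated from LASSO residuals. The guarantees in both LASSO papers concern penalties prescribed by theory. Chetverikov, Liao and Chernozhukov (2021) show that the cross-validated LASSO is nearly rate optimal under independent sampling.

That correlation misleads cross-validation is well known in nonparametric regression. Hart (1991) showed that it can push a kernel smoother towards interpolation. Opsomer, Wang and Yang (2001) discuss how the amount of smoothing distorts residual autocorrelations. Rabinowicz and Rosset (2022) derive the bias of cross-validation under dependence and correct it for linear predictors. In our problem the fitted model contains no spatial smoother, and the smoothing arises from variable selection alone.

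Our geometric tools come from work on interpolation with independent rows. Koehler, Zhou, Sutherland and Srebro (2021) used Gordon's comparison theorem to prove consistency of minimum $\ell_1$-norm interpolation. Wang, Donhauser and Yang (2022) showed that its squared error has order $1/\log(p/n)$. Inequality (A.6) below adapts the argument of Koehler et al., and (A.4) is a version of Gluskin's (1989) bound for Gaussian polytopes. Bellec (2018) identified a related critical penalty for prediction.

To our knowledge, the sign reversal, the divergence of the iteration and the two thresholds are new.

## 3 A cross-validated GMLASSO estimator

Consider the spatial error model
$$Y=X\beta+u,\qquad u=\rho Mu+\varepsilon,$$
where $X$ is $n\times p$. Put $B_r=I-rM$ and $\mu=n^{-1}\operatorname{tr}(M'M)$. The parameter space is $[-\bar\rho,\bar\rho]$, where $|\rho|<\bar\rho<1$ are fixed. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

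**Assumption 1.** The $\varepsilon_i$ are IID from a fixed law with mean zero, variance $\sigma^2>0$ and finite fourth moment.

**Assumption 2.** $M$ has zero diagonal. The norms $\|M\|$ and $\|B_r^{-1}\|$ are bounded uniformly in $n$ and $|r|\le\bar\rho$.

Our global results use the following stronger version.

**Assumption 2a.** $M$ is symmetric with zero diagonal, $\|M\|\le1$, and $\mu\ge\mu_0>0$.

**Assumption 3.** $X=B_\phi^{-1}Z$ for a fixed $|\phi|<\bar\rho$. The rows of $Z$ are IID $N(0,\Xi)$ and independent of $\varepsilon$. The matrix $\Xi$ has unit diagonal and eigenvalues bounded away from zero and infinity.

**Assumption 4.** $p/n\to\infty$, and $\beta$ has at most $s$ nonzero entries, where $s\ge1$ and $s\log(p/n)=o(n)$.

Thus each covariate is a spatial autoregression with parameter $\phi$. The sizes of the nonzero coefficients are unrestricted.

For a set $L$ of $N$ units and a filter value $r$, let
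$$\hat\beta_L(r,\lambda)\in\arg\min_b\ \frac1{2N}\big\|[B_r(Y-Xb)]_L\big\|^2+\lambda\|b\|_1 .$$
This is the scaling used by glmnet, without an intercept or column standardization. Given folds $J_1,\dots,J_K$ with complements $L_k$, the penalty $\hat\lambda(r)$ minimizes, to within $1/n$,
$$\mathrm{CV}(r,\lambda)=\frac1n\sum_{k=1}^K\big\|[B_r(Y-X\hat\beta_{L_k}(r,\lambda))]_{J_k}\big\|^2$$
over an interval $[\underline\lambda_n,\bar\lambda_n]$ with $\underline\lambda_n>0$. Let $\hat\beta(r)$ be the full-sample fit at $\hat\lambda(r)$. Define
$$\ell_n=\sigma\sqrt{2\log(p/n)/n},\qquad \kappa=\sqrt{K/(K-1)} .$$

**Assumption 5.** $K\ge2$ is fixed. The folds form a uniformly random partition into equal parts, drawn once and independently of the data. Further,
$$\underline\lambda_n/\ell_n\to c_0\in[0,\infty),\qquad \bar\lambda_n/\ell_n\to\infty,\qquad s\bar\lambda_n^2\to0 .$$

The last condition confines the search to penalties at which the usual oracle bound $s\lambda^2$ vanishes. The case $c_0=0$ means that there is no effective lower bound.

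The moments estimator uses the three equations of Kelejian and Prucha, as in equation (3.5) of CBCM. Minimizing out $\sigma^2$ shows that, given residuals $\hat u$, it minimizes $Q(x;\hat u\hat u')$ over $|x|\le\bar\rho$. Here
$$Q(x;D)=q_1^2+\frac{q_2^2}{1+\mu^2},$$
$$q_1=\tfrac1n\operatorname{tr}(MB_xDB_x'),\qquad q_2=\tfrac1n\operatorname{tr}\{(M'M-\mu I)B_xDB_x'\}.$$
The minimizers do not depend on the scale of $\hat u$.

Let $T_n(r)$ be the estimate obtained from $\hat u=Y-X\hat\beta(r)$, and set
$$\hat\rho_0=0,\qquad \hat\rho_{j+1}=T_n(\hat\rho_j).$$
Then $\hat\rho_1$ uses the residuals of the ordinary cross-validated LASSO, $\hat\beta(\hat\rho_1)$ is the resulting GMLASSO, and larger $j$ give the iteration. Our results hold for any choice among tied minimizers.

## 4 Asymptotic properties

### 4.1 The LASSO path

The filtered covariates and errors have spatial covariances $R$ and $\sigma^2V$, where
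$$R=B_rB_\phi^{-1}(B_rB_\phi^{-1})',\qquad V=B_rB_\rho^{-1}(B_rB_\rho^{-1})'.$$
Let $L$ be the full sample or a training sample. For $0\le\alpha\le1$, put
$$A=R_{LL},\qquad A_\alpha=(1-\alpha)I+\alpha A,\qquad w=(B_ru)_L,$$
$$\nu_L(\alpha)=(1-\alpha)\{N^{-1}\operatorname{tr}(AA_\alpha^{-2}V_{LL})\}^{1/2}.$$
The function $\nu_L$ decreases strictly to zero. For $c\ge0$, let $\alpha_L(c)$ solve $\nu_L(\alpha)=c\sqrt{N/n}$, and let it be zero if there is no solution. We omit the subscript for the full sample.

**Theorem 1.** *Under Assumptions 1–5, write $\alpha=\alpha_L(\lambda/\ell_n)$, $\hat h=\hat\beta_L(r,\lambda)-\beta$ and $\hat e=w-(B_rX\hat h)_L$. Uniformly in $|r|\le\bar\rho$ and $0<\lambda\le\bar\lambda_n$,*
$$\|\hat h\|\to_p0,\qquad n^{-1/2}\big\|B_rX\hat h-\alpha R_{\cdot L}A_\alpha^{-1}w\big\|\to_p0,$$
$$\left\|\frac{\hat e}{\|\hat e\|}-\frac{A_\alpha^{-1}w}{\|A_\alpha^{-1}w\|}\right\|\to_p0 .$$

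The vector $\alpha R_{\cdot L}A_\alpha^{-1}w$ is the kriging predictor for a field with covariance $\alpha R$ and nugget $1-\alpha$. The approximation holds at all $n$ units, including the held-out ones. The last statement remains informative as $\lambda\to0$. The residuals then vanish, but their direction, which determines the moments estimate, does not degenerate.

### 4.2 Sign reversal

Suppose that $\phi=\rho$. The best predictor of the held-out errors is then kriging with $\alpha=1$. At $r=0$ its residual direction is $V^{-1}u$, whose covariance is proportional to the *inverse* of the error covariance. The next result shows how the moments criterion reacts to distortions of this kind.

**Proposition 1.** *Let Assumption 2a hold, and let $D=B_y^{-2}\psi(M)$ with $|y|\le\bar\rho$. Suppose that $b\le\psi\le1/b$ and $\psi'\le-b$ on $[-1,1]$, for some $b>0$. There is $\delta>0$, depending only on $b,\bar\rho,\mu_0$, such that*
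$$\partial_xQ(x;D)\ge\delta\qquad\text{for }y-\delta\le x\le\bar\rho .$$

**Theorem 2.** *Let Assumptions 1, 2a and 3–5 hold with $\phi=\rho>0$ and $c_0=0$. There is $\delta>0$ such that, with probability tending to one, the following hold for all $j\ge0$ simultaneously.*

1. *$\hat\rho_{j+1}\le\max(\hat\rho_j-\delta,\,-\bar\rho)$. In particular, $\hat\rho_1<0$, and $\hat\rho_j=-\bar\rho$ for all $j\ge\bar\rho/\delta$.*
2. *$\|\hat\beta(\hat\rho_j)-\beta\|_1\ge\delta\sqrt{n/\log(p/n)}$, and $\hat\beta(\hat\rho_j)$ has at least $n/\log(p/n)$ false positives.*

*Nevertheless, $\sup_j\|\hat\beta(\hat\rho_j)-\beta\|\to_p0$. For $\phi=\rho<0$, the same holds with $-\hat\rho_j$ in place of $\hat\rho_j$ in part 1.*

Hence the first-step assumption of CBCM cannot be weakened to Euclidean consistency of the coefficients. Nor do their $\ell_1$-consistency and sign consistency extend to this fully cross-validated procedure, at any stage of the iteration.

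## 5 Asymptotics with a lower bound on the penalty

### 5.1 Consistency of the first step

**Theorem 3.** *Let Assumptions 1, 2a and 3–5 hold with $\phi=\rho\ne0$. Then $\hat\rho_1\to_p\rho$ if and only if*
$$c_0\ge c_*:=\limsup_n\{n^{-1}\operatorname{tr}B_\rho^{-4}\}^{1/2}.$$

The critical penalty $c_*\ell_n$ involves $\log(p/n)$, where the usual oracle inequalities use $\log p$. The lower bound can therefore be reduced to this level, and no further.

### 5.2 Consistency of the iteration

We now allow $\phi\neq\rho$ and asymmetric weights. Put $\Omega_y=B_y^{-1}(B_y^{-1})'$ and $W=MB_\rho^{-1}+(MB_\rho^{-1})'$.

**Assumption 6.** For some $b>0$, we have $\sum_{i\ne j}W_{ij}^2\ge bn$. Also, $Q(x;\Omega_y)\ge b(x-y)^2$ for $|x|\le\bar\rho$ and all $y$ in a fixed neighborhood of $\rho$.

The first condition says that a filtering error creates correlation between units. The second is an identification condition. Both follow from Assumption 2a, as shown in the Appendix.

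**Theorem 4.** *Under Assumptions 1–6, let $\Delta_r=|r-\rho|+|r-\phi|$ and*
$$\alpha_*(r)=\Big[1-\max\Big\{c_0,\ \kappa\,\frac{\phi-\rho}{\phi-r}\Big\}\Big]_+\quad(r\ne\phi),\qquad \alpha_*(\phi)=0 .$$
*There are constants $C,\Delta_0>0$ such that, uniformly over $r$ with $\Delta_r\le\Delta_0$,*
$$\big|T_n(r)-\rho-2\alpha_*(r)(r-\phi)\big|\le C\Delta_r^{3/2}+o_p(1).$$
*Under Assumption 2a and $|\rho|\le\bar\rho/2$, the constants depend only on $\bar\rho,\mu_0,K$.*

Setting $r=0$ gives the extent of the sign reversal under weak dependence.

**Corollary 1.** *Let Assumptions 1, 2a and 3–5 hold with $c_0=0$ and $\phi=\vartheta\rho$. Put $\vartheta_K=(\kappa-\frac12)/(\kappa-1)$. For each $\vartheta\notin\{\frac12,\vartheta_K\}$ there is $\rho_0>0$ with the following property. If $0<|\rho|\le\rho_0$, then with probability tending to one $\hat\rho_1$ has the wrong sign when $\frac12<\vartheta<\vartheta_K$, and the correct sign otherwise.*

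For ten folds, $\vartheta_K\approx10.24$.

When $\phi=\rho$, Theorem 4 says that each update multiplies a small error by about $2(1-c_0)_+$. This leads to a second threshold.

**Theorem 5.** *Let Assumptions 1, 2a and 3–5 hold with $\phi=\rho\ne0$.*

1. *If $c_0<1/2$, then $P(\inf_{j\ge0}|\hat\rho_j-\rho|\ge\delta)\to1$ for some $\delta>0$.*
2. *If $c_0>1/2$, there is $\rho_0>0$, depending only on $c_0,\bar\rho,\mu_0,K$, such that $\hat\rho_{j_n}\to_p\rho$ whenever $|\rho|\le\rho_0$ and $j_n\to\infty$.*

Since $c_*\to1$ as $\rho\to0$, iteration under weak dependence reduces the required lower bound by a factor of two. The failure in part 1 covers every $\rho\ne0$ and every data-dependent stopping rule.

## 6 Illustration

CBCM place the units on a circle and give weight $1/2$ to each of the two neighbors. The second, fourth and sixth spectral moments are then $1/2$, $3/8$ and $5/16$. For $\phi=\rho$ and $c_0=0$, the limiting first-step criterion is
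$$Q(x;B_\rho^2)=(x+\rho)^2\big(1+\tfrac34x\rho\big)^2+\tfrac1{80}\big\{(x+\rho)^2+2x\rho+x^2\rho^2\big\}^2 .$$
The threshold of Theorem 3 satisfies $c_*^2=(1+\frac32\rho^2)(1-\rho^2)^{-7/2}$. With $\bar\rho=0.9$, these formulas give the following rounded values.

| True $\rho$ | Limit of $\hat\rho_1$ when $c_0=0$ | $c_*$ |
|---|---|---|
| 0.25 | −0.25 | 1.17 |
| 0.50 | −0.49 | 1.94 |
| 0.75 | −0.73 | 5.77 |

The estimate has almost the right magnitude and the opposite sign. These are limits under Assumptions 3 and 4, and should not be read as predictions for the finite-sample experiments of CBCM.

## 7 Conclusion

With many spatially correlated covariates, the lower bound on the penalty can decide whether the GMLASSO recovers the spatial dependence or its opposite. For symmetric weights and Gaussian covariates that share the autoregression of the errors, we found the exact bound for the first step. We also found a necessary bound for the iteration, which is sharp under weak dependence.

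Several cases remain open: the boundary $c_0=1/2$, global convergence under strong dependence, non-Gaussian covariates and bounded $p/n$. We give no rate in Theorem 1, and results for independent data suggest that it is logarithmic in $p/n$. Finally, the thresholds involve unknown parameters, so attaining them adaptively is a separate problem.

## Appendix: Proofs

By rescaling, take $\sigma=1$. The constant $C$ may change between lines, and $\asymp$ denotes equality up to such constants. Matrix remainders are measured in spectral norm. All $o_p$ terms are uniform in $r$, $\alpha$ and $\lambda$.

### A.1 Preliminaries

The matrices $R,V,A,A_\alpha$, their inverses and their square roots are bounded and Lipschitz in $(r,\alpha)$.

Let $H(r,\alpha)$ be bounded and Lipschitz, possibly depending on the folds. Given the folds, $\varepsilon'H\varepsilon$ has variance $O(n)$. Chebyshev's inequality on a finite net gives
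$$\varepsilon'H\varepsilon=\operatorname{tr}H+o_p(n).\tag{A.1}$$

If $H$ is also nonrandom, then
$$\|H_{J_kL_k}\|_F^2=\frac{K-1}{K^2}\sum_{i\ne j}H_{ij}^2+o_p(n),\qquad \|H_{L_kL_k}\|_F^2\ge\kappa^{-4}\|H\|_F^2-o_p(n).\tag{A.2}$$
Indeed, these relations hold for the expectations. Exchanging two units changes each sum by $O(1)$, so the bounded differences inequality for random permutations applies on a finite net.

For an eigenvalue $a$ of $A$, let $x_a(\alpha)=(1-\alpha)/(1-\alpha+\alpha a)$. Then $x_a\asymp1-\alpha$ and $-x_a'\asymp1$. The function $\nu_L^2$ is a nonnegative combination of the $x_a^2$ with total weight of order one. Therefore
$$-\nu_L'(\alpha)\asymp1.\tag{A.3}$$

Finally, put
$$t=\sqrt{2\log(p/n)},\qquad |h|=\|\Xi^{1/2}h\|,$$
$$U=A^{-1/2}(B_rB_\phi^{-1})_{L\cdot},\qquad v_\alpha=A^{1/2}A_\alpha^{-1}w .$$
Then $UU'=I$ and $(B_rX)_{L\cdot}=A^{1/2}UZ$. By (A.1), $\|v_\alpha\|\asymp\sqrt n$ uniformly, with probability tending to one.

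**Lemma 1.** *Fix $0<\eta<1/10$. With probability tending to one, for all $\theta\in\mathbb R^n$, $h\in\mathbb R^p$, $r$, $\alpha$, $L$, and all nonnegative multiples $a$ of $v_\alpha$,*
$$(1+\eta)\|Z'\theta\|_\infty\ge t\|\theta\|,\tag{A.4}$$
$$\|Zh\|\le t\|h\|_1+2\sqrt n\,|h|,\tag{A.5}$$
$$\|UZh-a\|+(1+\eta)t\|h\|_1\ge(1-\eta)\big(\|a\|^2+N|h|^2\big)^{1/2}.\tag{A.6}$$

*Proof.* Let $\xi\sim N(0,\Xi)$ and $F_x(\xi)=\{\sum_j(|\xi_j|-x)_+^2\}^{1/2}$. This function is 1-Lipschitz. Moreover,
$$|\xi'h|\le t\|h\|_1+CF_t(\xi)|h|,\qquad EF_t(\xi)^2\le 2n/t^3=o(n).\tag{A.7}$$

For (A.4), take $x=t/(1+\eta)$. For large $n$,
$$m^2:=EF_x(\xi)^2\ge p\,P(|\xi_1|>x+1)\ge n(p/n)^\eta .$$
For a fixed unit vector $\theta$, Gaussian concentration gives $P\{F_x(Z'\theta)<m/2\}\le e^{-m^2/C}$. The unit sphere has a net of radius $\sqrt{n/p}$ with at most $(3\sqrt{p/n})^n=e^{o(m^2)}$ points. Also $\|Z\|\le C\sqrt p$ with probability tending to one, so moving off the net changes $F_x(Z'\theta)$ by at most $C\sqrt n=o(m)$. Thus $F_x(Z'\theta)>0$ for every unit $\theta$, which proves (A.4).

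For (A.5), consider the supremum of $\theta'Zh-t\|h\|_1$ over $\|\theta\|=|h|=1$. Compare this process with $g'\theta+\xi'h-t\|h\|_1$, where $g$ is an independent standard normal vector. The means agree and the second process has larger increments. By the Sudakov–Fernique inequality and (A.7), the expected supremum is at most $\sqrt n+o(\sqrt n)$. The supremum is 1-Lipschitz in $Z\Xi^{-1/2}$, so concentration gives (A.5).

For (A.6), we use Gordon's theorem as stated by Thrampoulidis, Oymak and Hassibi (2015, Theorem 3). Let $G,g,\tilde g$ have independent standard normal entries, let $k$ and $\theta$ range over compact sets, and let $f$ be continuous. Then, for every real $y$,
$$P\Big(\min_k\max_\theta\{\theta'Gk+f(k,\theta)\}<y\Big)\le2P\Big(\min_k\max_\theta\{\|k\|g'\theta+\|\theta\|\tilde g'k+f(k,\theta)\}\le y\Big).$$
Fix $(r,\alpha)$, condition on $\varepsilon$ and the folds, and set $a=v_\alpha$. Apply the theorem with $G=UZ\Xi^{-1/2}$, with $k=\Xi^{1/2}h$ in a ball, with $\|\theta\|=1$, and with
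$$f=-\theta'a+t\|h\|_1-(1-\eta/2)\big(\|a\|^2+N|h|^2\big)^{1/2}.$$
The inner maximum on the right equals
$$\big\||h|g-a\big\|+\xi'h+t\|h\|_1-(1-\eta/2)\big(\|a\|^2+N|h|^2\big)^{1/2}.$$
We have $\|g\|^2/N\to_p1$ and $g'a/\|a\|=O_p(1)$. Together with (A.7), this makes the expression nonnegative for all $h$ with probability tending to one. Let the ball increase to $\mathbb R^p$ and let $y\uparrow0$. This gives (A.6) with coefficients $1$ and $1-\eta/2$ in place of $1+\eta$ and $1-\eta$. Homogeneity and continuity extend it to all nonnegative multiples of $v_\alpha$.

Apply this on a finite net of values $(r,\alpha)$ with mesh $\epsilon$. By (A.5), moving off the net changes each side by at most $C\epsilon(t\|h\|_1+\sqrt n|h|+\|a\|)$. Taking $\epsilon$ to be a small multiple of $\eta$ completes the proof. ∎

### A.2 Proof of Theorem 1

Work on the event of Lemma 1. Constants do not depend on $\eta$.

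*Step 1: the penalty as a function of the fit.* Define
$$\Psi(g)=t\min\{\|\beta+h\|_1-\|\beta\|_1:\ UZh=g\},\qquad g\in\mathbb R^N.$$
By (A.4) and linear programming duality, $\Psi$ is a finite convex function with $\Psi(g)\le(1+\eta)\|g\|$. In particular $\Psi(0)\le0$. It follows that
$$\|\theta\|\le1+\eta\quad\text{and}\quad\theta'g\ge\Psi(g)\qquad\text{for every }\theta\in\partial\Psi(g).\tag{A.8}$$

Let $S$ be the support of $\beta$, and let $h$ attain $\Psi(g)$. Then
$$t\|h\|_1\le\Psi(g)+2t\|h_S\|_1\le\Psi(g)+\pi_n\sqrt N|h|,\qquad \pi_n=Ct\sqrt{s/n}\to0.\tag{A.9}$$
Substituting in (A.6) gives, for large $n$,
$$\|g-a\|+(1+\eta)\Psi(g)\ge(1-2\eta)\big(\|a\|^2+N|h|^2\big)^{1/2}.\tag{A.10}$$

Let $a$ be a positive multiple of $v_\alpha$, and put $\theta_*=a/\|a\|$. Taking $g=a$ yields $\Psi(a)\ge(1-3\eta)\|a\|$. By (A.8), every $\theta\in\partial\Psi(a)$ then satisfies $\|\theta-\theta_*\|^2\le9\eta$. The subgradient inequality at $a$ gives, for all $g$,
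$$\Psi(g)\ge\theta_*'g-3\eta\|a\|-3\sqrt\eta\,\|g-a\|.\tag{A.11}$$

Now put $\tau=N\lambda/t$. The vector $\hat g=UZ\hat h$ minimizes $\frac12\|w-A^{1/2}g\|^2+\tau\Psi(g)$, and $\hat h$ attains $\Psi(\hat g)$. Hence $\hat\theta:=A^{1/2}\hat e/\tau$ belongs to $\partial\Psi(\hat g)$.

*Step 2: the case $\tau<\|v_0\|$.* Choose $\tilde\alpha\in(0,1)$ with $\tau=(1-\tilde\alpha)\|v_{\tilde\alpha}\|$. Put $a=\tilde\alpha v_{\tilde\alpha}$ and $d=\hat\theta-\theta_*$. Since $A^{1/2}(w-A^{1/2}a)=\tau\theta_*$, we have
$$\hat g-a=-\tau A^{-1}d .$$
By (A.8) and (A.11),
$$d'\hat g\ge-3\eta\|a\|-3\sqrt\eta\,\|\hat g-a\|,\qquad 2d'\theta_*\le3\eta-\|d\|^2 .$$
As $d'\hat g=\|a\|d'\theta_*-\tau d'A^{-1}d$, it follows that
$$\tfrac12\|a\|\|d\|^2+\tau d'A^{-1}d\le\tfrac92\eta\|a\|+3\sqrt\eta\,\tau\|A^{-1}d\| .$$
Dividing by $\|a\|+\tau$ gives $\|d\|\le C\sqrt\eta$. Thus $\|\hat g-a\|\le C\sqrt{\eta n}$, and the direction of $\hat e$ is within $C\sqrt\eta$ of that of $A_{\tilde\alpha}^{-1}w$.

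*Step 3: the case $\tau\ge\|v_0\|$.* Put $\tilde\alpha=0$ and $a=0$. Inequality (A.10) gives $\sqrt N|\hat h|\le C\|\hat g\|$, so (A.9) gives $\Psi(\hat g)\ge-C\pi_n\|\hat g\|$. Use $\tau\hat\theta=v_0-A\hat g$, then (A.8), and then (A.11) at the point $v_0$. This yields
$$\hat g'A\hat g\le v_0'\hat g-\tau\Psi(\hat g)\le C\sqrt\eta\,(n+\sqrt n\|\hat g\|)+C\tau\pi_n\|\hat g\| .$$
Here $\tau\pi_n\le C\bar\lambda_n\sqrt{sn}=o(\sqrt n)$. Thus $\|\hat g\|\le C\eta^{1/4}\sqrt n$, and the direction of $\hat e$ is within $C\eta^{1/4}$ of that of $w$.

*Step 4: coefficients and held-out units.* In both cases,
$$\|\hat g-a\|\le C\eta^{1/4}\sqrt n,\qquad \Psi(\hat g)\le\|a\|+C\eta^{1/4}\sqrt n .$$
By (A.10), $|\hat h|\le C\eta^{1/8}$. By (A.5) and (A.9), $\|Z\hat h\|\le\|a\|+C\eta^{1/8}\sqrt n$. Therefore
$$\|Z\hat h-U'a\|^2=\|Z\hat h\|^2-2\hat g'a+\|a\|^2\le C\eta^{1/8}n .$$
Multiplying $Z\hat h-U'a$ by $B_rB_\phi^{-1}$ gives $B_rX\hat h-\tilde\alpha R_{\cdot L}A_{\tilde\alpha}^{-1}w$.

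Finally, $\tau/\sqrt N=(\lambda/\ell_n)\sqrt{N/n}$. By (A.1), $(1-\alpha)\|v_\alpha\|/\sqrt N=\nu_L(\alpha)+o_p(1)$. Hence (A.3) gives $\tilde\alpha=\alpha_L(\lambda/\ell_n)+o_p(1)$. The approximations are Lipschitz in $\alpha$, and $\eta$ is arbitrary. ∎

We record two consequences of Theorem 1 and (A.1). First, with $J=J_k$, $L=L_k$, $\alpha=\alpha_L(c)$ and $P_k=\alpha R_{JL}A_\alpha^{-1}$,
$$\mathrm{CV}(r,c\ell_n)=\frac1n\sum_k\operatorname{tr}\big(V_{JJ}-2P_kV_{LJ}+P_kV_{LL}P_k'\big)+o_p(1).\tag{A.12}$$
Second, let $\hat c=\hat\lambda(r)/\ell_n$ and $\hat\alpha=\alpha(\hat c)$. After rescaling $\hat u$, the coefficients of the quartic $Q(\cdot\,;\hat u\hat u')$ differ by $o_p(1)$ from those of $Q(\cdot\,;D_{r,\hat\alpha})$, where
$$D_{r,\alpha}=B_r^{-1}A_\alpha^{-1}VA_\alpha^{-1}(B_r^{-1})',\qquad A_\alpha=(1-\alpha)I+\alpha R.\tag{A.13}$$
The values and derivatives of the two quartics are therefore uniformly close on $[-\bar\rho,\bar\rho]$.

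### A.3 Proof of Proposition 1

Let $\zeta$ be a uniformly chosen eigenvalue of $M$. Then $|\zeta|\le1$, $E\zeta=0$ and $E\zeta^2=\mu$. Fix $y\le x\le\bar\rho$, and define
$$f(\zeta)=\frac{1-x\zeta}{1-y\zeta}\,\psi(\zeta),\qquad k(\zeta)=\frac{f(\zeta)}{1-y\zeta},\qquad \omega(\zeta)=(1-x\zeta)k(\zeta).$$
Both $f$ and $\omega$ are positive and decreasing, with $\omega'\le-1/C$. Also $k\ge1/C$. Writing dots for derivatives in $x$,
$$q_1=E\zeta\omega,\quad q_2=E(\zeta^2-\mu)\omega,\quad \dot q_1=-2E\zeta^2k,\quad \dot q_2=-2E\zeta(\zeta^2-\mu)k .$$
In particular, $q_1\le-\mu/C$ and $\dot q_1\le-\mu/C$.

The polynomial $(\zeta-1)(\zeta+\mu)$ has mean zero and changes sign from positive to negative at $-\mu$. Its product with $\omega(\zeta)-\omega(-\mu)$ is nonnegative, so $q_2\ge(1-\mu)q_1$. The same argument with $(\zeta+1)(\zeta-\mu)$ gives $q_2\le-(1-\mu)q_1$. Thus
$$|q_2|\le(1-\mu)|q_1|.\tag{A.14}$$

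We next show that
$$|\dot q_2|\le(1+\mu)|\dot q_1|.\tag{A.15}$$

For one direction, we use the pointwise inequality
$$\zeta\{(1+\mu)\zeta+\zeta^2-\mu\}k(\zeta)\ \ge\ -\mu\zeta(1-\zeta)k(\zeta)\ \ge\ -\mu f(0)\zeta .$$
The first step holds because $\zeta^2+\zeta^3\ge0$. The second holds because $(1-\zeta)k(\zeta)$ is decreasing and equals $f(0)$ at zero. Taking expectations gives $E\zeta(\zeta^2-\mu)k\ge-(1+\mu)E\zeta^2k$.

For the other direction, it suffices to prove $E\zeta(\zeta-\zeta^2+\mu)k\ge0$. The integrand is nonnegative for $\zeta\ge0$. With $z=\max(-\zeta,0)$, the remaining part is
$$E\Big[\Big(z^2-\frac{\mu z}{1+z}\Big)(1+z)k(-z)\Big].$$
The first factor changes sign once, from negative to positive. The second factor, $(1+z)k(-z)$, is positive and increasing. It is therefore enough that the first factor has nonnegative mean.

Put $m_i=Ez^i$. Since $E\zeta_+^2\le E\zeta_+=m_1$, we have $\mu\le m_1+m_2$. By Jensen's inequality and $m_1^2\le m_2$,
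$$\mu E\frac z{1+z}\le\frac{(m_1+m_2)m_1}{1+m_1}\le m_2 .$$
This proves (A.15).

Combining (A.14) and (A.15),
$$\tfrac12\partial_xQ\ge q_1\dot q_1\Big(1-\frac{1-\mu^2}{1+\mu^2}\Big)\ge\frac1C .$$
Since $\partial_x^2Q$ is bounded, a positive lower bound persists on $[y-\delta,\bar\rho]$ for small $\delta$. ∎

The same notation shows that Assumption 2a implies Assumption 6. For $D=\Omega_y$, we have $q_1=0$ at $x=y$ and $\dot q_1\le-\mu/C$ for all $|x|\le\bar\rho$. Further, $\operatorname{tr}(WM)=2nE\{\zeta^2/(1-\rho\zeta)\}\ge n\mu$. As $M$ has zero diagonal, the Cauchy–Schwarz inequality gives $\sum_{i\ne j}W_{ij}^2\ge n\mu$.

### A.4 Proofs of Theorems 2 and 3

Changing the signs of $M,\rho,\phi,r$ leaves the problem unchanged, so assume $\phi=\rho>0$. Then $R=V=B_r^2B_\rho^{-2}$ and $\nu(0)^2=n^{-1}\operatorname{tr}V^2$. For $r\le\rho$,
$$E\frac{1-r\zeta}{1-\rho\zeta}=1+(\rho-r)\rho\,E\frac{\zeta^2}{1-\rho\zeta}\ge1 .$$
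Jensen's inequality therefore gives
$$\nu(0)\ge1\qquad(r\le\rho).\tag{A.16}$$

**Lemma 2.** *In this setting, fix $\eta>0$. Uniformly over $r\in[-\bar\rho,\rho-\eta]$ such that $c_0\le\nu(0)-\eta$, we have $\hat c\to_pc_0$. For some $\delta>0$, with probability tending to one, $T_n(r)\le\rho-\delta$ for all these $r$.*

*Proof.* Constants may now depend on $\eta$. Since $R=V$, we can complete the square in (A.12). Up to a term free of $\alpha$, the $k$th trace equals
$$(1-\alpha)^2\operatorname{tr}\big(V_{JL}A^{-1}A_\alpha^{-2}V_{LJ}\big).$$
This is a nonnegative combination of the functions $x_a(\alpha)^2$, with total weight at least $\|V_{JL}\|_F^2/C$.

The function $(1-r\zeta)^2/(1-\rho\zeta)^2$ has slope at least $1/C$. Hence $\operatorname{tr}(VM)\ge n/C$, and so $\sum_{i\neq j}V_{ij}^2\ge n/C$. By (A.2), $\|V_{JL}\|_F^2\ge n/C$ with probability tending to one. Lowering $\alpha$ by $\epsilon$ therefore raises the trace by at least $n\epsilon^2/C$.

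The second part of (A.2) gives $\nu_L(0)\ge\nu(0)/\kappa-o_p(1)$. Fix $0<\epsilon<\eta/2$. By (A.3), with probability tending to one,
$$\alpha_L(c)\le\alpha_L(c_0)-\epsilon/C\qquad\text{for all }c\ge c_0+\epsilon .$$
For these $c$, the criterion exceeds $\mathrm{CV}(r,\underline\lambda_n)$ by at least $\epsilon^2/C-o_p(1)$. Thus $\hat c\to_pc_0$.

By (A.3), $\hat\alpha\ge1/C$ with probability tending to one. Now $D_{r,\hat\alpha}=B_\rho^{-2}\psi(M)$, where
$$\psi(\zeta)=\Big\{1-\hat\alpha+\hat\alpha\,\frac{(1-r\zeta)^2}{(1-\rho\zeta)^2}\Big\}^{-2},\qquad\psi'\le-1/C .$$
Apply Proposition 1 with $y=\rho$. The sample criterion is strictly increasing on $[\rho-\delta,\bar\rho]$ with probability tending to one, uniformly in $r$. Reducing $\delta$ so that $\rho-\delta>-\bar\rho$ gives the claim. ∎

*Proof of Theorem 2.* By (A.16), Lemma 2 applies to all $r\in[-\bar\rho,0]$. Hence $\hat c\to_p0$ and $\hat\alpha\to_p1$ uniformly on this interval. The limiting covariance is
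$$D_{r,1}=B_r^{-2}\psi(M),\qquad \psi(\zeta)=\frac{(1-\rho\zeta)^2}{(1-r\zeta)^2},\qquad\psi'\le-\rho/C .$$
Apply Proposition 1 with $y=r$. With probability tending to one, $T_n(r)\le\max(r-\delta,-\bar\rho)$ for all $r\in[-\bar\rho,0]$. Part 1 follows by induction.

Let $\hat h=\hat\beta(r)-\beta$. Uniformly on the same interval, Theorem 1 gives $\|\hat h\|=o_p(1)$ and $\|X\hat h-u\|=o_p(\sqrt n)$. Then (A.5) implies $t\|\hat h\|_1\ge\sqrt n/C$. The number of false positives is at least $\|\hat h\|_1^2/\|\hat h\|^2-s$. With probability tending to one this exceeds $n/\log(p/n)$, by Assumption 4. ∎

*Proof of Theorem 3.* At $r=0$ we have $\nu(0)^2=n^{-1}\operatorname{tr}B_\rho^{-4}$. If $c_0\ge c_*$, then (A.3) gives $\hat\alpha\to0$. Thus $D_{0,\hat\alpha}=\Omega_\rho+o(1)$, and Assumption 6 yields consistency. If $c_0<c_*$, then $c_0\le\nu(0)-\eta$ along a subsequence, for some $\eta\in(0,\rho)$. Lemma 2 gives $P(\hat\rho_1\le\rho-\delta)\to1$ along that subsequence. ∎

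### A.5 Proofs of Theorem 4 and Corollary 1

Write $d_\rho=\rho-r$, $d_\phi=\phi-r$ and $\Delta=\Delta_r$. The identity $B_rB_y^{-1}=I+(y-r)MB_y^{-1}$ gives
$$B_r\Omega_yB_r'=I+(y-r)W+O(\Delta^2)\qquad\text{whenever }y=\rho+O(\Delta).\tag{A.17}$$
In particular,
$$R=I+d_\phi W+O(\Delta^2),\qquad V=I+d_\rho W+O(\Delta^2).$$
Hence $\nu_L(\alpha)=(1-\alpha)\{1+O(\Delta)\}$. With $b(c)=(1-c/\kappa)_+$, it follows that
$$\alpha_{L_k}(c)=b(c)+O(\Delta),\qquad \alpha(c)=(1-c)_++O(\Delta)=\{1-\kappa+\kappa b(c)\}_++O(\Delta).$$

Thus $P_k=b(c)d_\phi W_{J_kL_k}+O(\Delta^2)$, and (A.12) becomes
$$\mathrm{CV}(r,c\ell_n)=\frac{\operatorname{tr}V}n+m_n\big[\{b(c)d_\phi-d_\rho\}^2-d_\rho^2\big]+O(\Delta^3)+o_p(1).$$
Here $m_n=n^{-1}\sum_k\|W_{J_kL_k}\|_F^2$. By (A.2) and Assumption 6, $m_n\ge1/C$ with probability tending to one.

Over the search interval, $b(c)$ ranges over $[0,(1-c_0/\kappa)_++o(1)]$. Let $b_*$ minimize $(bd_\phi-d_\rho)^2$ on $[0,(1-c_0/\kappa)_+]$. On that interval,
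$$(bd_\phi-d_\rho)^2-(b_*d_\phi-d_\rho)^2\ge(b-b_*)^2d_\phi^2 .$$
Therefore $\{b(\hat c)-b_*\}d_\phi=O(\Delta^{3/2})+o_p(1)$. For $d_\phi\neq0$, the value $b_*$ is the projection of $d_\rho/d_\phi$ onto the interval, so $(1-\kappa+\kappa b_*)_+=\alpha_*(r)$. In all cases,
$$\hat\alpha d_\phi=\alpha_*(r)d_\phi+O(\Delta^{3/2})+o_p(1).\tag{A.18}$$

By (A.13),
$$B_rD_{r,\hat\alpha}B_r'=I+(d_\rho-2\hat\alpha d_\phi)W+O(\Delta^2).$$
Comparison with (A.17) shows that $D_{r,\hat\alpha}=\Omega_y+O(\Delta^2)$, where $y=\rho-2\hat\alpha d_\phi$. The function $Q^{1/2}$ is a norm of $(q_1,q_2)$, which is linear in $D$. The square root of the rescaled sample criterion therefore equals
$$Q(x;\Omega_y)^{1/2}+O(\Delta^2)+o_p(1).$$
Since $Q(y;\Omega_y)=0$, Assumption 6 gives $T_n(r)=y+O(\Delta^2)+o_p(1)$ when $\Delta_0$ is small. Together with (A.18), this proves the expansion. Under Assumption 2a and $|\rho|\le\bar\rho/2$, every deterministic bound used depends only on $\bar\rho,\mu_0,K$. ∎

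For Corollary 1, set $r=0$. Then $\hat\rho_1=m(\vartheta)\rho+O(|\rho|^{3/2})+o_p(1)$, where
$$m(\vartheta)=\begin{cases}1,&\vartheta\le0,\\ 1-2\vartheta,&0<\vartheta\le1,\\ 1-2\{\kappa-(\kappa-1)\vartheta\}_+,&\vartheta>1.\end{cases}$$
This function is negative on $(\frac12,\vartheta_K)$ and positive outside the closure of that interval. ∎

### A.6 Proof of Theorem 5

Again assume $\rho>0$, and put $m=2(1-c_0)_+$. Near $\rho$, Theorem 4 reads
$$T_n(r)-\rho=m(r-\rho)+O(|r-\rho|^{3/2})+o_p(1).$$

Suppose that $c_0<1/2$, so that $m>1$. Choose $\eta\in(0,\min(\rho,\frac12))$ small enough that
$$\rho-T_n(r)\ge\tfrac{1+m}2(\rho-r)-o_p(1)\qquad\text{for }\rho-\eta\le r\le\rho .$$
By (A.16) and Lemma 2, there is $\delta\in(0,\eta]$ such that $T_n\le\rho-\delta$ on $[-\bar\rho,\rho-\eta]$ with probability tending to one. The last display gives the same bound on $[\rho-\eta,\rho-\delta]$. Thus $T_n$ maps $[-\bar\rho,\rho-\delta]$ into itself with probability tending to one. This interval contains $\hat\rho_0=0$, which proves part 1.

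Suppose that $c_0>1/2$, and put $m_1=(1+m)/2<1$. Choose $\rho_0\le\bar\rho/2$ small enough that
$$|T_n(r)-\rho|\le m_1|r-\rho|+e_n\qquad\text{for }|r-\rho|\le\rho_0,$$
where $e_n=o_p(1)$ does not depend on $r$. With probability tending to one, $T_n$ maps this neighborhood into itself. It contains zero when $|\rho|\le\rho_0$. On that event,
$$|\hat\rho_j-\rho|\le m_1^{\,j}\rho_0+\frac{e_n}{1-m_1}\qquad\text{for all }j,$$
which proves part 2. ∎
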